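# Sharp Computational Thresholds for Selecting Exogenous Events in Marked Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. [1] proposed to separate the exogenous events of an unlabeled stream from the endogenous ones by maximizing a likelihood jointly over the labels and the model parameters. We determine what polynomial-time algorithms can achieve for this problem in linear (Hawkes) models, both in likelihood and in the number of wrong labels.

When $k$ of $n$ events must be selected, one convex fit followed by a sort loses at most $(n-k)\log\frac{n}{n-k}\le k$ nats. For every fixed ratio $k/n$, improving this by any fixed multiple of $n$ is NP-hard.

Next, suppose that each label changed from a target set $\mathcal S^*$ costs at least $g/2$ nats, up to a vanishing slack. The optimal number of wrong labels is then $|\mathcal S^*|/\psi(g)$ for an explicit function $\psi$, unless NP has randomized quasi-polynomial-time algorithms. For $g\le1$, no efficient algorithm beats the empty set, although exhaustive search finds $\mathcal S^*$ almost exactly. For $g\ge1.594$, $\psi(g)=e^g-1$.

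Neither algorithm needs regularization or well-conditioned features.

## 1 Introduction

A marked temporal point process (MTPP) often mixes two kinds of events. Endogenous events are triggered by the observed history, and exogenous events come from outside it. The data do not say which are which.

Zhang et al. [1] score a candidate set $\mathcal S$ of exogenous events by $F(\mathcal S)$, the log-likelihood obtained after training the endogenous model on the other events. They prove that maximizing $F$ is NP-hard, using a specially designed mark distribution. They also show that a large enough regularizer makes $F$ monotone and $\alpha$-submodular. A greedy method that retrains on the order of $n$ times then achieves a ratio of about $1-e^{-\alpha}$. Their bound on $\alpha$ vanishes as the smallest triggering feature tends to zero, which happens whenever some source has been silent for a long time.

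This leaves two questions. How well can the likelihood be optimized for an ordinary Hawkes model? And when the likelihood singles out a set of exogenous events, can that set be found? We answer both with matching upper and lower bounds.

### 1.1 Our contributions

**Characterization of the objective.** On sets of size $k$, the function $F$ is within $k$ nats of a modular function, which a single training run computes. This holds in every dimension and for all nonnegative features.

**The approximation threshold.** Put $\gamma(s)=(1-s)\log\frac1{1-s}$. Sorting the events by fitted intensity loses at most $n\gamma(k/n)$ nats (Theorem 7). This is optimal for every fixed $k/n$ unless P = NP (Theorem 2). Thus no polynomial amount of retraining improves the worst-case guarantee.

**The recovery threshold.** Let $a_0=4.92\ldots$ be the root greater than $1$ of $\log a=2-2/a$, and define

$$
\psi(g)=\begin{cases}1,&0<g\le1,\\ 1+a_0(g-1),&1\le g\le\log a_0,\\ e^g-1,&g\ge\log a_0.\end{cases}\tag{1}
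$$

A reweighting algorithm recovers a target of margin $g$ with about $|\mathcal S^*|/\psi(g)$ errors (Theorem 8). This is optimal for every $g$ (Theorem 3). Efficient recovery therefore begins at exactly one nat per exchanged pair of labels.

**A general gap theorem.** The first lower bound comes from a result about convex combinations of nonnegative vectors (Theorem 4). It also shows that the concave-envelope relaxation is optimal for a broad class of nonconcave problems on the simplex (Corollary 5).

## 2 Related work

**Selecting exogenous events.** The closest work is [1], which follows a study of opinion dynamics by De et al. [2]. Stochastic declustering [3] assigns probabilities to labels under a superposition model. For general weakly submodular functions given by an oracle, the greedy ratio is optimal [4]. Our algorithms use the structure of the likelihood instead.

**Robust learning.** The objective is a trimmed likelihood [5]. Alternating between fitting and trimming is a standard heuristic [6], with guarantees under assumptions on the design [7, 8]. Exact methods use branch and bound [9]. Algorithm 2 is a soft version of this alternation in which no weight reaches zero. Lemma 6 builds on the optimality condition for log-optimal portfolios and mixture likelihoods [10, 11]. We know of no earlier sharp approximation or recovery threshold for the present objective.

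**Hardness of approximation.** Theorem 4 uses random label gadgets in the style of Feige [12]. Such gadgets give tight bounds for minimum entropy set cover, where a one-nat threshold also occurs [13], and for concave coverage [14]. Those problems have discrete choices. Our parameters are continuous, as in mixture selection [15], and may concentrate on a few coordinates. We control this by testing at many scales. Our passage to tuples of vertices resembles fortification [16].

**Stable instances.** Our margin is in the spirit of perturbation and approximation stability [17, 18]. Unique satisfiability [20] was used to prove hardness for stable instances in [19]. Our reduction also uses Sherali–Adams constraints [21], self-correction of polynomials [22] and conditioning of local distributions [23].

## 3 Problem formulation

### 3.1 Overview of marked temporal point processes

We observe events $e_i=(y_i,t_i)$, $i\in[n]$, with marks $y_i$ and times $t_i\in[0,T)$. A parameter $\theta\in\Theta$ specifies the intensity $\lambda_\theta(t,y\mid\mathcal H_t)$ of endogenous events with mark $y$, given the history $\mathcal H_t$. As in [1], the history contains all earlier events, whatever their labels. Write $\lambda_i(\theta)=\lambda_\theta(t_i,y_i\mid\mathcal H_{t_i})$. Logarithms are natural, and $x^+=\max(x,0)$.

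### 3.2 Problem setup

Let $c_i$ be the log-intensity of $e_i$ under the exogenous model. Let $R(\theta)$ be the integrated endogenous intensity plus any regularizer. For $\mathcal S\subseteq[n]$, put

$$
\mathcal L(\theta;\mathcal S)=\sum_{i\notin\mathcal S}\log\lambda_i(\theta)-R(\theta)+\sum_{i\in\mathcal S}c_i,\qquad F(\mathcal S)=\sup_{\theta\in\Theta}\mathcal L(\theta;\mathcal S).\tag{2}
$$

For $|\mathcal S|=k$, this is the objective of [1] up to a constant, with their regularizer $\rho(n-k)\|\theta\|^2$ included in $R$.

**Definition 1.** *The MTPP is* concave *if $\Theta$ is convex, each $\lambda_i$ is nonnegative and concave, and $R$ is finite and convex. It is* linear *if $\Theta=\mathbb R_+^d$, $\lambda_i(\theta)=(A\theta)_i$ and $R(\theta)=K^\top\theta$, for a rational matrix $A\ge0$ and a rational vector $K>0$.*

A multivariate Hawkes process with known kernel shapes and unknown nonnegative weights has the linear form.

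**Training.** For weights $w\in(0,1]^n$, let

$$
\Phi_w(\theta)=\sum_iw_i\log\lambda_i(\theta)-R(\theta).
$$

The routine $\mathrm{Train}(w,\epsilon)$ maximizes $\Phi_w$ to within $\epsilon$. We assume that the supremum is finite. For linear MTPPs, training is a polynomial-time convex program.

An event with $\lambda_i\equiv0$ belongs to every set of finite likelihood. Our algorithms select such events first and run on the rest, which only improves the bounds below.

### 3.3 Problem statement

**Maximizing the likelihood.** Given $0<k<n$, find a set of size $k$ whose value is close to $\mathrm{OPT}=\max_{|\mathcal S|=k}F(\mathcal S)$.

**Recovering the exogenous set.** Here no budget is given. For $g>0$ and a set $\mathcal S^*$ of finite likelihood, define the *slack*

$$
\xi_g(\mathcal S^*)=\max_{\mathcal S\subseteq[n]}\Big\{F(\mathcal S)+\frac g2\,|\mathcal S\triangle\mathcal S^*|\Big\}-F(\mathcal S^*)\ \ge0.\tag{3}
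$$

Zero slack means that each changed label costs at least $g/2$ nats, even after retraining. We call $g$ the *margin*. Every maximizer of $F$ differs from $\mathcal S^*$ in at most $2\xi_g(\mathcal S^*)/g$ labels. So when the slack is small, the only obstacle to recovery is computational.

**Hardness analysis.** The following results are proven in Appendix A. Theorems 2 and 3 hold already for Hawkes processes on a star network with the fixed kernel $\mathbf 1(0<t\le1)$.

**Theorem 2 (Hardness of approximation).** *Fix a rational $s\in(0,1)$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm finds, for every linear MTPP, a set of size $k=\lfloor sn\rfloor$ with*

$$F(\mathcal S)\ge\mathrm{OPT}-(\gamma(s)-\epsilon)n.$$

*The same holds under the constraint $|\mathcal S|\le k$.*

Since $\gamma(s)/s\to1$ as $s\to0$, guaranteeing a loss of at most $(1-\epsilon)k$ is also NP-hard.

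**Theorem 3 (Hardness of recovery).** *Fix $g,\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$, no randomized polynomial-time algorithm achieves*

$$\mathbb E\,|\widehat{\mathcal S}\triangle\mathcal S^*|\le\big(1/\psi(g)-\epsilon\big)|\mathcal S^*|$$

*for all linear MTPPs and all $\mathcal S^*$ with $\xi_g(\mathcal S^*)\le\epsilon|\mathcal S^*|$.*

Theorem 2 follows from the next result, in which $\Delta$ is the probability simplex.

**Theorem 4 (Gap theorem).** *Let $Z\ge0$ have mean $1$ and take finitely many rational values with rational probabilities. Fix $\epsilon\in(0,1)$. Given a matrix $A\ge0$ whose columns each have mean $1$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *for some $\theta\in\Delta$, the entries of $A\theta$ have exactly the distribution of $Z$.*
- ***No:*** *for every $\theta\in\Delta$, at most an $\epsilon$ fraction of the entries of $A\theta$ exceed $1+\epsilon$.*

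*The entries of $A$ and their common denominator are polynomially bounded.*

**Corollary 5.** *Let $\phi:[0,\infty)\to\mathbb R$ be continuous and nondecreasing, with $\phi(x)=o(x)$ at infinity. Let $\bar\phi$ be its least concave majorant. Given $A\ge0$ with $n$ rows, it is NP-hard to maximize $\frac1n\sum_i\phi((A\theta)_i)$ over $\Delta$ to within any constant additive error below $\sup(\bar\phi-\phi)$.*

Maximizing the concave relaxation, with $\bar\phi$ in place of $\phi$, loses at most this amount.

*Proof sketches of Theorems 3 and 4.* In both reductions, a column represents a local solution of a hard constraint problem. A row assigns random values to local solutions and averages them. A global solution preserves the randomness, while inconsistent local solutions average it away. For Theorem 4, rows average at many different scales, and any concentration of $\theta$ helps at only a few of them. For Theorem 3, additional events enforce linear equations under which every wrong local solution typically has negligible weight.

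## 4 Our proposed framework for maximizing $F(\mathcal S)$

The results of this section are proven in Appendix B.

### 4.1 Characterization of $F(\mathcal S)$

One weighted fit bounds the gain from retraining on every subset. Let $h(w)=w-1-\log w$.

**Lemma 6 (Gain from retraining).** *Let the MTPP be concave and let $\hat\theta$ maximize $\Phi_w$ to within $\epsilon$. For every $\mathcal S$ and every $0<\tau\le\frac12\min_iw_i$,*

$$
F(\mathcal S)-\mathcal L(\hat\theta;\mathcal S)\le\sum_{i\notin\mathcal S}h(w_i)+\sum_{i\in\mathcal S}w_i+\frac\epsilon\tau+\tau\Big(\sum_{i\notin\mathcal S}\frac{1-w_i}{w_i}+\sum_{i\in\mathcal S}w_i\Big).
$$

With exact training, the last two terms disappear as $\tau\to0$. Taking $w\equiv1$ then gives $0\le F(\mathcal S)-\mathcal L(\hat\theta;\mathcal S)\le|\mathcal S|$, and $\mathcal L(\hat\theta;\cdot)$ is modular.

**Other models.** If only $\lambda_i^{1/\beta}$ is concave, our algorithms apply to $\mathcal L/\beta$. The likelihood loss and the required margin are then multiplied by $\beta$. This covers the linear intensity with logistic marks of [1], with $\beta=1+e^B$, when the logits are bounded by $B$ on $\Theta$. Indeed, the $e^{-B}$-th power of the logistic function is concave on $[-B,B]$, and weighted geometric means preserve concavity.

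### 4.2 An optimal approximation algorithm

**Algorithm 1** (input: $k$, $\epsilon$)

1. Set $w_i=1-k/n$ for all $i$, and let $\hat\theta=\mathrm{Train}(w,\epsilon)$.
2. Return the set $\widehat{\mathcal S}$ of the $k$ events with the largest $c_i-\log\lambda_i(\hat\theta)$.

**Theorem 7 (Approximation guarantee).** *For every concave MTPP,*

$$
F(\widehat{\mathcal S})\ge\mathcal L(\hat\theta;\widehat{\mathcal S})\ge\mathrm{OPT}-n\gamma(k/n)-3\sqrt{k\epsilon}-\frac{2n\epsilon}{n-k}.
$$

The function $\gamma$ increases on $[0,1-1/e]$. For $k/n$ in this range, trying every size gives the same guarantee under the constraint $|\mathcal S|\le k$.

To compare with a multiplicative guarantee, suppose that every marginal gain of $F$ is at least $g_0>0$, as in the analysis of [1]. With exact training, $F(\widehat{\mathcal S})-F(\emptyset)$ is at least $kg_0$ and within $k$ of the optimal gain. The ratio is therefore at least $g_0/(g_0+1)$, however badly the features are conditioned.

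### 4.3 An optimal recovery algorithm

For $g\le1$, the empty set already matches Theorem 3. For $g>1$, put $a=\max(a_0,e^g)$, so that

$$\psi(g)=a(g+1-\log a)-1.\tag{4}$$

The algorithm lowers the weight of a suspected exogenous event, but never below $1/a$.

**Algorithm 2** (input: $g>1$, $\delta\in(0,1]$)

1. Set $\epsilon=\delta^2/(8an)$ and $\theta=\mathrm{Train}(\mathbf 1,\epsilon)$.
2. For each $i$, set
$$z_i=c_i-\log\lambda_i(\theta)+g/2,\qquad q_i=\min(1,z_i^+/g),\qquad w_i=1-(1-1/a)q_i.$$
3. Let $\theta'=\mathrm{Train}(w,\epsilon)$. If $\Phi_w(\theta')>\Phi_w(\theta)+\epsilon$, replace $\theta$ by $\theta'$ and go to step 2.
4. Return a set $\widehat{\mathcal S}$ that contains each $i$ with probability $q_i$.

**Theorem 8 (Recovery guarantee).** *For every concave MTPP, Algorithm 2 stops after $O(an^2/\delta^2)$ training runs. For every set $\mathcal S^*$ of finite likelihood,*

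$$
\mathbb E\,|\widehat{\mathcal S}\triangle\mathcal S^*|\le\frac{|\mathcal S^*|+a\,(\xi_g(\mathcal S^*)+\delta)}{\psi(g)}.
$$

With zero slack and small $\delta$, the bound is about $5.2\%$ of $|\mathcal S^*|$ at $g=3$ and $0.7\%$ at $g=5$. It does not depend on the number of endogenous events or on the dimension.

## 5 Conclusion

For linear MTPPs, efficient selection of exogenous events is governed by two explicit curves: $\gamma$ for the likelihood and $1/\psi$ for the labels.

These are worst-case results, and we report no experiments. The recovery theorem concerns a set that the likelihood singles out. Whether the true labels have small slack depends on the process that generated the data. The lower bounds are for the unregularized likelihood, and Theorem 3 allows an arbitrarily small positive slack. It remains open to base Theorem 3 on NP ≠ RP and to find the thresholds for models with a trainable neural encoder.

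# Supplementary Material

## A Hardness analysis

### A.1 Representation of linear instances as Hawkes processes

**Lemma 9.** *Let $(A,K)$ be a linear instance with $n'$ rows, whose entries and common denominator are at most $P$. For every integer $r\ge1$, one can construct a Hawkes instance on a star, with kernel $\mathbf 1(0<t\le1)$, such that:*

1. *the leaf events have zero endogenous intensity, and their number is $\operatorname{poly}(n',d,P)$, independent of $r$;*
2. *on the $rn'$ hub events, the objective equals, up to a constant, that of the linear instance with each row of $A$ repeated $r$ times, cost vector $rK$ and $c_i=0$.*

**Proof.** Leaf $j$ excites the hub with weight $\theta_j$, and there are no other influences. Choose positive integers $Q,N$ such that $QA$ and $NK$ are integral and $NK_j\ge\sum_iQA_{ij}$ for all $j$.

Leaf $j$ posts $QA_{ij}$ times in $(2i,2i+\frac14)$. The hub posts $r$ times in $(2i+\frac12,2i+\frac34)$. After the last hub event, leaf $j$ posts until its total is $NK_j$. Observation ends one time unit after the last post.

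The hub intensity at its events in block $i$ is $Q(A\theta)_i$, and its integral is $NK^\top\theta$. Substitute $\theta=r\theta'/N$ and take the exogenous rate to be $Qr/N$. Each event then contributes the extra constant $\log(Qr/N)$ under either label. ∎

### A.2 Proof of Theorem 4

We use the following form of Label Cover [12, 24, 25]. An instance has a biregular bipartite graph on $U\cup V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies an edge if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\delta>0$, with alphabet sizes depending only on $\delta$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can.

Let $\bar z\ge1$ be the largest value of $Z$, and set

$$
J=\lceil15\bar z/\epsilon^3\rceil,\qquad t=J^{2J},\qquad\delta=J^{-4J},\qquad\tau_j=J^{2j},\qquad N_j=J^{2j+1}.
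$$

**Construction.** The columns are the pairs $(\mathbf u,\boldsymbol\alpha)\in U^t\times\Sigma_U^t$. For $\theta\in\Delta$, write

$$y=|U|^t\theta,\qquad M(\mathbf u)=\sum_{\boldsymbol\alpha}y(\mathbf u,\boldsymbol\alpha).$$

The mean of $M$ over $U^t$ is $1$.

A *probe* of $v\in V$ is a random pair $(\mathbf u,i)$. The index $i$ is uniform in $[t]$, the vertex $u_i$ is a uniform neighbor of $v$, and the other coordinates of $\mathbf u$ are independent and uniform in $U$. For $\omega\in\mathbb R_+^{\Sigma_V}$, the value of the probe is

$$
W=\sum_{\boldsymbol\alpha}y(\mathbf u,\boldsymbol\alpha)\,\omega_{\pi_{u_iv}(\alpha_i)}.
$$

To draw a row, choose $j\in\{0,\dots,J-1\}$ and $v\in V$ uniformly. Let the coordinates of $\omega$ be independent copies of $Z$, and draw $N_j$ independent probes of $v$. The row is the linear form $X(\theta)$ that averages their values.

List the rows with multiplicities proportional to their probabilities. Since $J$, $t$ and the alphabets are constant, the matrix has polynomial size, entries and common denominator. In each probe, $\mathbf u$ is marginally uniform. Hence $\mathbb EX(\theta)=1$ on $\Delta$, so every column has mean $1$.

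**Completeness.** Given a satisfying labeling, let $y(\mathbf u,\cdot)$ be the indicator of the labels of $\mathbf u$. Every probe of $v$ has value $\omega_\beta$, where $\beta$ is the label of $v$. Thus $X$ has the law of $Z$.

**Soundness.** Fix $\theta\in\Delta$ and condition on $j$. Write $\tau=\tau_j$. Split $X=X_1+X_2+X_3$ according to whether a probe has $M(\mathbf u)\le\tau$, $\tau<M(\mathbf u)\le\tau_{j+1}$, or $M(\mathbf u)>\tau_{j+1}$.

By Markov's inequality and a union bound,

$$\Pr(X_3>0)\le N_j/\tau_{j+1}=1/J.$$

The intervals $(\tau_j,\tau_{j+1}]$ are disjoint, so $\sum_j\mathbb E[X_2\mid j]\le1$. After averaging over $j$, we get $\Pr(X_2>\epsilon/2)\le2/(\epsilon J)$.

It remains to bound the variance of $X_1$. Define $y',M',W'$ by setting $y(\mathbf u,\cdot)$ to zero whenever $M(\mathbf u)>\tau$. Put

$$
q_{v\beta}=\mathbb E\Big[\sum_{\boldsymbol\alpha:\ \pi_{u_iv}(\alpha_i)=\beta}y'(\mathbf u,\boldsymbol\alpha)\ \Big|\ v\Big],\qquad m_v=\sum_\beta q_{v\beta}\le\tau.
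$$

Then $\mathbb E[W'\mid v,\omega]=\sum_\beta q_{v\beta}\omega_\beta$. Also $\operatorname{Var}Z\le\bar z$ and $\mathbb E(W')^2\le\bar z\tau$. The law of total variance gives

$$
\operatorname{Var}X_1\le\operatorname{Var}(m_v)+\bar z\,\mathbb E\sum_\beta q_{v\beta}^2+\frac{\bar z\tau}{N_j}.\tag{5}
$$

For the first term, let $f_i(u)=\mathbb E[M'(\mathbf u)\mid u_i=u]$. After centering, the functions $f_i(u_i)$ are projections of $M'$ onto mutually orthogonal subspaces. Therefore $\sum_i\operatorname{Var}f_i\le\mathbb E(M')^2\le\tau$. The number $m_v$ is the average of $f_i(u)$ over $i$ and over the neighbors $u$ of $v$. Jensen's inequality gives $\operatorname{Var}(m_v)\le\tau/t$.

For the second term, let $\beta(v)$ maximize $q_{v\beta}$. Given $(\mathbf u,i)$, the vertex $v$ is a uniform neighbor of $u_i$. The soundness of Label Cover gives

$$
\mathbb E\,q_{v\beta(v)}\le\tau\,\mathbb E_u\max_\alpha\Pr_{v\sim u}\big(\pi_{uv}(\alpha)=\beta(v)\big)\le\tau\delta.
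$$

Hence $\mathbb E\sum_\beta q_{v\beta}^2\le\tau^2\delta$.

Each term in (5) is thus at most $\bar z/J$. Since $\mathbb EX_1\le1$, Chebyshev's inequality gives $\Pr(X_1>1+\epsilon/2)\le12\bar z/(\epsilon^2J)$. Adding the three probabilities,

$$\Pr(X>1+\epsilon)\le15\bar z/(\epsilon^2J)\le\epsilon.\qquad∎$$

### A.3 Proofs of Theorem 2 and Corollary 5

**Proof of Theorem 2.** Take a small rational $\eta>0$ with $p=1-s+2\eta<1$. Let $Z$ equal $1/p$ with probability $p$, and $0$ otherwise. Theorem 4, with error $\eta$, gives a matrix $A$ with $n'$ rows.

Apply Lemma 9 with $K=n'\mathbf 1$. Choose $r$ so that $n\ge1/\eta$ and at most $\eta n$ events are leaf events. The number of unselected events satisfies

$$m=n-k\le(1-s+\eta)n\le prn'.$$

For a set $\mathcal S$ containing the leaf events, optimizing over the scale of $\theta$ gives, up to the constant of Lemma 9,

$$
F(\mathcal S)=F_0+\max_{\theta\in\Delta}\sum_{i\notin\mathcal S}\log(A\theta)_i,\qquad F_0=m\log\frac m{rn'}-m.
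$$

In the Yes case, keep $m$ events with $(A\theta)_i=1/p$. Then $\mathrm{OPT}\ge F_0+(1-s)n\log(1/p)$.

In the No case, let $X$ be a random entry of $A\theta$. Using $\log x\le\sqrt x$, $\mathbb EX=1$ and the Cauchy–Schwarz inequality,

$$\mathbb E(\log X)^+\le\eta+\mathbb E\big[\sqrt X\,\mathbf 1(X>1+\eta)\big]\le\eta+\sqrt\eta.$$

So $\mathrm{OPT}\le F_0+(\eta+\sqrt\eta)n$. Because $F_0$ decreases in $m\le rn'$, this bound also covers smaller sets $\mathcal S$.

For small $\eta$, the two bounds differ by more than $(\gamma(s)-\epsilon/2)n$. The value of any returned set can be approximated by convex programming. An algorithm with the stated guarantee would therefore distinguish the cases. ∎

**Proof of Corollary 5.** By continuity, $\sup(\bar\phi-\phi)$ is the supremum of $\mathbb E\phi(xZ)-\phi(x)$ over rational $x>0$ and rational two-point laws $Z$ of mean $1$. Fix such $x$ and $Z$, and use the matrix $xA$ with $A$ from Theorem 4. The Yes value is at least $\mathbb E\phi(xZ)$.

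For every $\eta>0$ there is $C_\eta\ge0$ with $\phi(xu)-\phi(x)\le C_\eta+\eta u$ for all $u\ge0$. The No value is thus at most $\phi(x(1+\epsilon))+\epsilon C_\eta+\eta$. Choose $\eta$ small, and then $\epsilon$ small. ∎

### A.4 Proof of Theorem 3

By [20], distinguishing unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment is NP-hard under randomized reductions. Take a formula of one of these kinds. Pad it with variables forced to zero, and index its variables by $\{0,1\}^\ell$. Everything constructed below has size $2^{\operatorname{poly}(\ell)}$, and $o(1)$ refers to $\ell\to\infty$.

**Step 1: a linear system whose wrong labels are diffuse.** Let $\mathbb F$ be a prime field with $\ell+2\le|\mathbb F|\le2\ell+4$. Consider two families of constraints on a function $z:\mathbb F^\ell\to\mathbb F$.

- **(C1)** On $\{0,1\}^\ell$, $z$ is Boolean and satisfies every clause. On every three points of an axis-parallel line, $z$ agrees with an affine function.
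- **(C2)** For all $x,e\in\mathbb F^\ell$, $\ \sum_{j=0}^{\ell+1}(-1)^j\binom{\ell+1}jz(x+je)=0$.

Each constraint in (C1) involves at most three points. The solutions of (C1) are the multilinear extensions of satisfying assignments. So there is at most one solution $z^*$. It has degree at most $\ell$, and hence satisfies (C2).

A partial assignment $b:D\to\mathbb F$ is *valid* if it violates no constraint contained in $D$. It is *wrong* if it is not the restriction of a solution. Introduce a variable $y(D,b)\ge0$ for each valid $b$ with $|D|\le\ell^2+\ell+2$, and put $y(D,b)=0$ for invalid $b$. Impose the equations

$$
y(\emptyset)=1,\qquad\sum_{b':\ b'|_D=b}y(D',b')=y(D,b)\quad(D\subsetneq D').\tag{6}
$$

If $z^*$ exists, the indicator $y^*$ of its restrictions satisfies (6). Call $y\ge0$ *nearly feasible* if each equation holds to within $\eta=|\mathbb F|^{-2\ell^2}$.

**Lemma 10.** *Let $D$ consist of $\ell^2$ independent uniform points. Uniformly over nearly feasible $y$,*

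$$\mathbb E\sum_{b\text{ wrong}}y(D,b)^2=o(1).$$

**Proof.** First fix a nonempty $D$ with $|D|\le\ell^2$ and a wrong $b$. Put $P=y(D,b)\le1+2\eta$. For $x\notin D$, let $\hat z(x)$ be the value at $x$ of a heaviest extension of $b$ to $D\cup\{x\}$, and write its weight as $P-f(x)$. On $D$, put $\hat z=b$ and $f=0$. Let $\bar f$ be the mean of $f$.

For any set $E$ of at most $\ell+2$ points, the extensions of $b$ to $D\cup E$ have total weight $P\pm\eta$. Those that disagree with $\hat z$ at a given $x\in E$ have weight at most $f(x)+2\eta$.

Take $E=\{x+je:0\le j\le\ell+1\}$. By (C2), all valid extensions that agree with $\hat z$ at the points with $j\ge1$ have the same value at $x$. Therefore

$$f(x)\le\sum_{j=1}^{\ell+1}f(x+je)+O(\ell\eta).$$

Averaging over $e$ gives $\max f\le(\ell+1)\bar f+O(\ell\eta)$.

Since $\hat z$ extends $b$, it violates some constraint of (C1). No valid extension agrees with $\hat z$ on all the points of that constraint. Hence $P\le3\max f+O(\eta)$, and so $\bar f\ge P/(3\ell+3)-O(\eta)$.

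For a uniform new point $x$, the expected sum of squared weights of the extensions of $b$ to $D\cup\{x\}$ is therefore at most

$$
(P+\eta)(P-\bar f)\le\Big(1-\frac1{3\ell+3}\Big)P^2+O(\eta).\tag{7}
$$

There is at most one solution, so every wrong assignment is wrong at some single point. Choose that point among the $\ell^2$ samples, reveal it first, and apply (7) to each remaining sample. The required expectation is at most

$$
\ell^2\Big[2\Big(1-\frac1{3\ell+3}\Big)^{\ell^2-1}+O\big(\ell^2|\mathbb F|^{\ell^2}\eta\big)\Big]=o(1).\qquad∎
$$

**Step 2: the events.** The parameter vector of the linear MTPP is $y$, and all $c_i$ are zero.

A *test event of type $(p,\sigma)$* is specified by a set $D$ drawn as in Lemma 10 and by pairwise independent bits $\omega_b$ of mean $p$. Its intensity is $\sigma X$, where

$$X=\sum_by(D,b)\,\omega_b.$$

For rational $p=j/Q$, such bits have a sample space of size $2^{\operatorname{poly}(\ell)}$. Apply a uniformly random affine form modulo $Q$ to the binary encoding of $b$, and test whether the result lies in $\{0,\dots,j-1\}$.

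Let $y$ be nearly feasible. By pairwise independence and Lemma 10, the variable $\sum_{b\text{ wrong}}y(D,b)(\omega_b-p)$ has second moment $o(1)$. If $z^*$ exists, put $b^*=z^*|_D$, $\omega^*=\omega_{b^*}$ and $t=(1-y(D,b^*))^+$. Note that $t\in[0,1]$ does not depend on $\omega$. We obtain

$$
\begin{aligned}
\mathbb E\,|X-(1-t)\omega^*-tp|&=o(1)&&\text{if the formula is satisfiable},\\
\mathbb E\,|X-p|&=o(1)&&\text{otherwise}.
\end{aligned}\tag{8}
$$

Let $a=\max(a_0,e^g)$. Put $(B_1,B_2)=(g-1,\ \log a-g)$ if $g>1$, and $(B_1,B_2)=(0,1)$ if $g\le1$. Substitution in (1), using $\log a_0=2-2/a_0$, gives

$$
(a-1)B_1+B_2=\psi(g)(B_1+B_2).\tag{9}
$$

Fix a small rational $s\in(0,1/2)$. For a suitable integer $N$, include

- $aB_1N$ test events of type $\big(1/a,\ ae^{-g/2}\big)$;
- $B_2N/s$ test events of type $\big(1-s,\ e^{g/2}/(1-s)\big)$.

Each group lists the pairs $(D,\omega)$ in proportion to their probabilities. With $s$ fixed, all estimates below are continuous in the other constants, uniformly in $t$. We may therefore replace those constants by sufficiently close rationals.

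We also include *enforcing events*. Let $d_0$ be the number of admissible sets $D$. The equations (6) imply $u_0(y):=\mathbf 1^\top y/d_0=1$. Each equation in (6) has the form $v^\top y=v_0$, with coefficients in $\{-1,0,1\}$ and $v_0\in\{0,1\}$. Associate to it the nonnegative form

$$u(y)=\frac{(\mathbf 1+v)^\top y}{d_0+v_0}.$$

If all these forms, including $u_0$, are within $\eta'=\eta/(2d_0+1)$ of $1$, then $y$ is nearly feasible. Fix an integer $H\ge e^{g+2}$. For each form $u$, include $M$ events of intensity $Hu(y)$, where $M$ is chosen below. Finally, set $R(y)=M\sum_uu(y)$.

**Step 3: the margin.** Suppose that the formula is satisfiable. Let $\mathcal S^*$ consist of the test events with $\omega^*=0$. By (9),

$$|\mathcal S^*|=\psi(g)(B_1+B_2)N.$$

We have $\xi_g(\mathcal S^*)\le\sup_{y\ge0}G(y)$, where

$$
G(y)=\max_{\mathcal S}\Big\{\mathcal L(y;\mathcal S)+\frac g2|\mathcal S\triangle\mathcal S^*|\Big\}-\mathcal L(y^*;\mathcal S^*).
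$$

The maximum separates over events. An enforcing event, with its share of $R$, contributes

$$\max\{\log(Hu),g/2\}-u-(\log H-1)\le-\min\{h(u),1+u\}\le0.$$

If $|u-1|>\eta'$, this is at most $-\Omega(\eta'^2(1+u))$. The test events together contribute at most $O(Nd_0(1+u_0))$. Either $u_0\le2$, or $u_0$ itself incurs the penalty. So if $M$ is a large constant times $Nd_0/\eta'^2$, then $G(y)\le0$ whenever $y$ is not nearly feasible.

Now let $y$ be nearly feasible. A test event contributes

$$
\max\{\log X,\ g/2-\log\sigma\}\ \text{ if }\omega^*=1,\qquad\big(\log(\sigma X)+g/2\big)^+\ \text{ if }\omega^*=0.
$$

Both expressions are Lipschitz in $X\ge0$. By (8), we may replace $X$ by $(1-t)\omega^*+tp$ at a total cost of $o(N)$. The contributions are then as follows.

| Group | $\omega^*$ | Number of events | Contribution of each |
|---|---|---|---|
| First | 1 | $B_1N$ | $\max\{\log(1-t+t/a),\ g-\log a\}$ |
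| First | 0 | $(a-1)B_1N$ | $0$ |
| Second | 1 | $(1-s)B_2N/s$ | $\log(1-ts)\le-ts$ |
| Second | 0 | $B_2N$ | $(g+\log t)^+$ |

Hence $G(y)\le N\big(\mathbb E\,\Gamma(t)+B_2s+o(1)\big)$, where

$$
\Gamma(t)=B_1\max\{\log(1-t+t/a),\ g-\log a\}+B_2\big[(g+\log t)^+-t\big].
$$

We claim that $\Gamma\le0$ on $[0,1]$. For $g\le1$, this follows from $1+\log t\le t$. Let $g>1$.

- If the second entry attains the maximum, the first term equals $-B_1B_2$. The bracket is at most $g-1=B_1$, so $\Gamma\le0$.
- Otherwise $e^g\le a(1-t)+t$, and the first term is nonpositive. We may assume $B_2>0$, so that $a=a_0<5$. Then $te^g\le t(5-4t)\le1+t\le e^t$, and the bracket is nonpositive too.

Thus $\xi_g(\mathcal S^*)\le\epsilon|\mathcal S^*|$ for small $s$ and large $\ell$.

**Step 4: recovery decides the formula.** Run the supposed algorithm for its allotted time. Summing over test events, define the affine function

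$$
\operatorname{err}(y)=\sum_{i\in\widehat{\mathcal S}}X_i(y)+\sum_{i\notin\widehat{\mathcal S}}\big(1-X_i(y)\big).
$$

Minimize it over the nonnegative solutions of (6) by linear programming. Accept if the program is feasible and the minimum is at most $(1-\epsilon/2)(B_1+B_2)N$.

If the formula is satisfiable, $\operatorname{err}(y^*)$ counts the wrong labels on test events. Since $\psi\ge1$, its expectation is at most $(1-\epsilon)(B_1+B_2)N$. By Markov's inequality, we accept with probability $\Omega(\epsilon)$.

If the formula is unsatisfiable, (8) shows that every feasible $y$ has

$$
\operatorname{err}(y)\ge\sum_i\min(p_i,1-p_i)-o(N)=(B_1+B_2-o(1))N,
$$

where $p_i$ is the parameter $p$ of event $i$. So we reject. Repetition gives a randomized algorithm with running time $2^{\operatorname{poly}(\ell)}$.

Finally, the argument is unchanged if each event is repeated $r$ times and $R$ is multiplied by $r$. By Lemma 9, it applies to star networks, with $r$ large enough that the leaf events form an $o(1)$ fraction of $\mathcal S^*$. ∎

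## B Proofs of the technical results in Section 4

### B.1 Proof of Lemma 6

Fix $\theta\in\Theta$ with $\mathcal L(\theta;\mathcal S)>-\infty$, and put $r_i=\lambda_i(\theta)/\lambda_i(\hat\theta)$. Compare $\Phi_w$ at $\hat\theta$ and at $(1-\tau)\hat\theta+\tau\theta$. Concavity of $\lambda_i$ and convexity of $R$ give

$$
\sum_iw_i\log(1-\tau+\tau r_i)-\tau\big(R(\theta)-R(\hat\theta)\big)\le\epsilon.
$$

Therefore

$$
\mathcal L(\theta;\mathcal S)-\mathcal L(\hat\theta;\mathcal S)\le\frac\epsilon\tau+\sum_{i\notin\mathcal S}\log r_i-\sum_i\frac{w_i}\tau\log(1-\tau+\tau r_i).
$$

An event $i\in\mathcal S$ contributes at most $-\frac{w_i}\tau\log(1-\tau)\le w_i(1+\tau)$, because $r_i\ge0$ and $\tau\le1/2$.

For $i\notin\mathcal S$, write $w=w_i$. The function $\log r-\frac w\tau\log(1-\tau+\tau r)$ is maximized at $r=(1-\tau)/(w-\tau)$, where $1-\tau+\tau r=wr$. At this point,

$$\log(wr)\ge1-\frac1{wr}\ge\frac{\tau(1-w)}w.$$

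The maximum is thus

$$
-\log w-\Big(\frac w\tau-1\Big)\log(wr)\le h(w)+\frac{\tau(1-w)}w.
$$

Sum over the events and take the supremum over $\theta$. ∎

### B.2 Proof of Theorem 7

Apply Lemma 6 with $w_i=p=1-k/n$ and $|\mathcal S|=k$. The first two sums equal

$$(n-k)h(p)+kp=(n-k)\log(1/p)=n\gamma(k/n).$$

The coefficient of $\tau$ is $k+kp\le2k$. With $\tau=\min(\sqrt{\epsilon/k},p/2)$, the two error terms total at most $3\sqrt{k\epsilon}+2\epsilon/p$. If $\epsilon=0$, let $\tau\to0$ instead.

Take $\mathcal S$ to be optimal. Since $\widehat{\mathcal S}$ maximizes $\mathcal L(\hat\theta;\cdot)$ among sets of size $k$, the theorem follows. ∎

### B.3 Proof of Theorem 8

**Termination.** The weight $w_i$ is a nondecreasing function of $\log\lambda_i(\theta)$, with values in $[1/a,1]$. Let $\phi_i$ be an antiderivative of this function, and put

$$\Psi(\theta)=\sum_i\phi_i(\log\lambda_i(\theta))-R(\theta).$$

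Each $\phi_i$ is convex. So every accepted update satisfies

$$\Psi(\theta')-\Psi(\theta)\ge\Phi_w(\theta')-\Phi_w(\theta)>\epsilon.$$

Let $\theta_0$ be the initial fit. For any later iterate $\theta$, put $\mathcal S=\{i:\lambda_i(\theta)<\lambda_i(\theta_0)\}$. Since $0\le\phi_i'\le1$, Lemma 6 with $w\equiv1$ and $\tau=1/2$ gives

$$
\Psi(\theta)-\Psi(\theta_0)\le\mathcal L(\theta;\mathcal S)-\mathcal L(\theta_0;\mathcal S)\le\tfrac32n+2\epsilon.
$$

There are therefore $O(n/\epsilon)=O(an^2/\delta^2)$ updates.

**Accuracy.** At termination, $\theta$ maximizes $\Phi_w$ to within $2\epsilon$, for the weights computed from $\theta$ itself. Lemma 6 with $\tau=\delta/(2an)$ gives

$$
F(\mathcal S^*)-\mathcal L(\theta;\mathcal S^*)\le\sum_{i\notin\mathcal S^*}h(w_i)+\sum_{i\in\mathcal S^*}w_i+\delta.\tag{10}
$$

For a lower bound, replace $F(\mathcal S)$ by $\mathcal L(\theta;\mathcal S)$ inside the maximum in (3). Adding an event $i\notin\mathcal S^*$ changes the maximand by $z_i$. Removing an event $i\in\mathcal S^*$ changes it by $g-z_i$. Hence

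$$
F(\mathcal S^*)+\xi_g(\mathcal S^*)-\mathcal L(\theta;\mathcal S^*)\ge\sum_{i\notin\mathcal S^*}z_i^++\sum_{i\in\mathcal S^*}(g-z_i)^+.\tag{11}
$$

We have $z_i^+\ge gq_i$ and $(g-z_i)^+\ge g(1-q_i)$. Combining (10) and (11),

$$
\sum_{i\notin\mathcal S^*}\big[gq_i-h(w_i)\big]+\sum_{i\in\mathcal S^*}\big[g(1-q_i)-w_i\big]\le\xi_g(\mathcal S^*)+\delta.\tag{12}
$$

For $q\in[0,1]$ and $w=1-(1-1/a)q$, we claim that

$$
a\big[gq-h(w)\big]\ge\psi(g)\,q,\qquad1+a\big[g(1-q)-w\big]\ge\psi(g)(1-q).\tag{13}
$$

In the first inequality, the left side is concave in $q$. Equality holds at $q=0$, and at $q=1$ by (4).

In the second, the left side equals $(1-q)\big(a(g-1)+1\big)$. By (4), the inequality follows from $\log a\ge2-2/a$, which holds because $a\ge a_0$.

Finally,

$$\mathbb E\,|\widehat{\mathcal S}\triangle\mathcal S^*|=\sum_{i\notin\mathcal S^*}q_i+\sum_{i\in\mathcal S^*}(1-q_i).$$

Summing (13) over the events and applying (12) yields

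$$
\psi(g)\,\mathbb E\,|\widehat{\mathcal S}\triangle\mathcal S^*|\le|\mathcal S^*|+a\big(\xi_g(\mathcal S^*)+\delta\big).\qquad∎
$$
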